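# A Hybrid Projection Algorithm with Vanishing Parameters for Equilibrium, Variational Inequality and Fixed Point Problems: Strong Convergence in Banach Spaces and Sharp Conditions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We let the weights $\beta_n,\gamma_n$ and the resolvent parameters $r_n$ tend to zero in the hybrid projection algorithm of Phuangphoo and Kumam. For closed quasi-$\phi$-nonexpansive mappings, equilibrium problems and monotone variational inequalities with a common solution, in a uniformly smooth and strictly convex Banach space with the Kadec–Klee property, we prove strong convergence under one divergent series condition for each constraint. In an infinite-dimensional Hilbert space these conditions are necessary and sufficient for convergence for all such data. They read $\sum\beta_n^2=\infty$ for a mapping and $\sum\beta_n^2\min\{1,r_n\}^4=\infty$ for a variational inequality, summed over the steps that use the constraint, and likewise with $\gamma_n$. For nonexpansive mappings in a Hilbert space, a fixed resolvent parameter and weights proportional to a nonincreasing sequence $\lambda_k$, the weaker condition $\sum\lambda_k/\log(k+1)=\infty$ suffices. An example with three mappings shows that this condition is also optimal.

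## 1. Introduction

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$ with dual $E^*$. We write $J:E\to E^*$ for the normalized duality mapping and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

A mapping $T:C\to E$ with fixed point set $F(T)$ is *quasi-$\phi$-nonexpansive* if $F(T)\ne\emptyset$ and $\phi(q,Tx)\le\phi(q,x)$ for all $q\in F(T)$, $x\in C$. It is *closed* if $x_n\to x$ and $Tx_n\to y$ imply $Tx=y$.

For $A:C\to E^*$ and $F:C\times C\to\mathbb R$, the solution sets of the variational inequality and of the equilibrium problem are
$$\mathrm{VI}(C,A)=\{z\in C:\langle y-z,Az\rangle\ge0\ \ \forall y\in C\},\qquad \mathrm{EP}(F)=\{z\in C:F(z,y)\ge0\ \ \forall y\in C\}.$$
Their resolvents $K_r^A$ and $Q_r^F$, the usual conditions (A1)–(A4) on $F$ [1], and the generalized projection $\Pi$ are recalled in Section 2.

The classical weakly convergent methods in Hilbert spaces tolerate vanishing parameters. When a solution exists, Mann's iteration [2] for a nonexpansive mapping converges weakly if $\sum\lambda_n(1-\lambda_n)=\infty$ (see Reich [3]). The proximal point algorithm converges weakly if $\sum r_n^2=\infty$ (Brézis and Lions [4]).

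In 2008, Takahashi, Takeuchi and Kubota [5] obtained strong convergence by projecting the initial point onto shrinking sets. In 2009, Takahashi and Zembayashi [6] treated equilibrium problems in Banach spaces by a hybrid method, and in 2011 Zegeye and Shahzad [7] treated finite systems. Phuangphoo and Kumam [8] then considered the scheme
$$
\begin{aligned}
&x_0\in C_0=C,\qquad z_n=K^{A_{[n]}}_{r_n}x_n,\qquad u_n=Q^{F_{[n]}}_{r_n}x_n,\\
&y_n=J^{-1}\big(\alpha_nJx_n+\beta_nJT_{[n]}z_n+\gamma_nJS_{[n]}u_n\big),\\
&C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0
\end{aligned}\tag{1}
$$
with constant weights. Here $T_{[n]},S_{[n]},A_{[n]},F_{[n]}$ are the members of four given families that are selected at step $n$. Put
$$\Omega=\bigcap_iF(T_i)\cap\bigcap_iF(S_i)\cap\bigcap_i\mathrm{VI}(C,A_i)\cap\bigcap_i\mathrm{EP}(F_i).$$

**Theorem PK** ([8, Theorem 13]). *Let $E$ be uniformly smooth and strictly convex, with the Kadec–Klee property. Let the $T_i,S_i$ be closed and quasi-$\phi$-nonexpansive, let the $A_i$ be continuous and monotone, and let the $F_i$ satisfy (A1)–(A4). Suppose that the families are finite and used cyclically, the weights are constants in $(0,1)$ with sum $1$, $\inf r_n>0$, and $\Omega$ is nonempty and bounded. Then $x_n\to\Pi_\Omega x_0$.*

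Closedness is used in the proof in [8], although the statement there omits it. It cannot be dropped. On $\mathbb R$, take $Tx=0$ for $x\le1$ and $Tx=(x+1)/2$ for $x>1$, with $S=I$, $A=0$, $F=0$ and $x_0=2$. Then $\Omega=\{0\}$, but $x_n>1$ for all $n$.

The weakest published control condition of this kind that we know is due to Kimura and Takahashi [9]. For arbitrary families of relatively nonexpansive mappings, with a Fréchet differentiable norm in place of uniform smoothness, they require only $\liminf\alpha_n<1$. The recent Bregman theorem of Uba [10] allows countable families in any recurrent order, but keeps constant weights and $\inf r_n>0$. In these results, as in [5–8], each constraint is applied infinitely often with a strength bounded away from zero.

In this paper we determine how far this requirement can be relaxed without changing (1).

* Theorem 7 gives divergent series conditions in the spaces of Theorem PK.
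* Theorem 8 shows that they are necessary and sufficient in infinite-dimensional Hilbert spaces, for every order of selection. The critical power of $r_n$ is $4$, in contrast with the power $2$ in [4].
* Theorem 9 gives a second criterion for Hölder continuous data. It requires moduli of convexity of power type, a fixed $r$, and nonincreasing weights in a fixed ratio.
* Theorem 10 shows that the second criterion is optimal in Hilbert spaces. In its example the projection step can lead to a wrong limit even though the underlying Mann iteration converges in norm to the solution.

## 2. Preliminaries

From now on $E$ is uniformly smooth and strictly convex and has the *Kadec–Klee property*: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Then $E$ is reflexive, $E^*$ is uniformly convex, and $J$ is a norm-continuous bijection. We have $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only if $x=y$. Moreover,
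$$\phi(z,y)=\phi(z,x)+\phi(x,y)-2\langle z-x,Jy-Jx\rangle.\tag{2}$$
If $T$ is quasi-$\phi$-nonexpansive, then $F(T)=\bigcap_{x\in C}\{z\in C:\phi(z,Tx)\le\phi(z,x)\}$, which is closed and convex by (2).

**Lemma 1** (Alber [11]). *For a nonempty closed convex $D\subset E$ and $x\in E$, the function $\phi(\cdot,x)$ has a unique minimizer $\Pi_Dx$ on $D$, and*
$$\phi(z,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(z,x),\qquad z\in D.$$

**Definition 2.** For $0\le t\le2$, put
$$\mu(t)=\inf\Big\{\frac{\|f\|^2+\|g\|^2}{2}-\Big\|\frac{f+g}2\Big\|^2:\ f,g\in E^*,\ \|f\|,\|g\|\le1,\ \|f-g\|\ge t\Big\}.$$

The function $\mu$ is nondecreasing and $\mu(t)\le t^2/4$, with equality in Hilbert spaces. A space is *$s$-uniformly convex* ($s\geq 2$) if its modulus of convexity is at least a positive multiple of $t^s$.

**Lemma 3** (cf. Xu [12]).

1. *$\mu(t)>0$ for $t>0$.*
2. *If $E^*$ is $s$-uniformly convex, then $\mu(t)\ge ct^s$ for some $c>0$.*
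3. *If $E$ is $2$-uniformly convex, then $\phi(x,y)\ge c\|x-y\|^2$ for some $c>0$.*

*Proof.* Parts 1 and 3 are inequalities of [12]. For part 2, take $f,g$ as in Definition 2, and put $a=\|f\|$, $b=\|g\|$, $m=\|(f+g)/2\|$ and $M=((a^2+b^2)/2)^{1/2}$. By [12], $c't^s\le(a^s+b^s)/2-m^s$ for a constant $c'>0$. Let $\varepsilon=M^2-m^2$, so that $\varepsilon\ge(a-b)^2/4$. Then $M^s-m^s\le s\varepsilon/2$. Since $M\ge(a+b)/2$, Taylor's formula gives $(a^s+b^s)/2-M^s\le s(s-1)(a-b)^2/8$. Hence $c't^s\le s^2\varepsilon/2$. □

**Lemma 4.**

1. *If $Jy=\sum_j\lambda_jJw_j$ is a finite convex combination, then for every $z\in E$,*
$$\sum_j\lambda_j\phi(z,w_j)=\phi(z,y)+\sum_j\lambda_j\phi(y,w_j).$$
2. *If $R\ge1$ and $\|x\|,\|y\|\le R$, then for every $z\in E$,*
$$\tfrac12\big(\phi(z,x)+\phi(z,y)\big)\ge\mu\big(\|Jx-Jy\|/R\big).$$
*In particular, $\phi(x,y)\ge\mu(\|Jx-Jy\|/R)$.*
3. *$J^{-1}$ is norm-continuous. If $\phi(v_n,w_n)\to0$ and one of $\{v_n\},\{w_n\}$ converges strongly, then the other converges strongly to the same point.*

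*Proof.* The difference $\sum\lambda_j\phi(z,w_j)-\phi(z,y)$ equals $\sum\lambda_j\|Jw_j\|^2-\|Jy\|^2$ for every $z$. Evaluating it at $z=y$ gives part 1. With two equal weights, homogeneity bounds it below by $R^2\mu(\|Jw_1-Jw_2\|/R)$, which gives part 2.

If $Jw_n\to Jp$, then $\|w_n\|\to\|p\|$ and $\langle w_n,Jp\rangle\to\|p\|^2$. By strict convexity, $p$ is the only weak cluster point of $\{w_n\}$, so $w_n\to p$ by the Kadec–Klee property. In the last assertion both sequences are bounded, and part 2 gives $Jv_n-Jw_n\to0$. The continuity of $J$ and $J^{-1}$ finishes the proof. □

The conditions on a bifunction $F$ are, for all $x,y,z\in C$:

* (A1) $F(x,x)=0$;
* (A2) $F(x,y)+F(y,x)\le0$;
* (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
* (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 5.** *Let $F$ satisfy (A1)–(A4).*

1. *([1, 6]) For $r>0$ and $x\in E$ there is exactly one $u=Q_r^Fx\in C$ such that $F(u,y)+\frac1r\langle y-u,Ju-Jx\rangle\ge0$ for all $y\in C$. The set $\mathrm{EP}(F)$ is closed and convex, and*
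$$\phi(q,Q_r^Fx)+\phi(Q_r^Fx,x)\le\phi(q,x),\qquad q\in\mathrm{EP}(F).$$
2. *If $x_n\to p$ and $\|JQ^F_{r_n}x_n-Jx_n\|/\min\{1,r_n\}\to0$, then $p\in\mathrm{EP}(F)$.*

*Proof of part 2.* By Lemma 4, $u_n=Q^F_{r_n}x_n\to p$. By (A2), $F(y,u_n)\le r_n^{-1}\langle y-u_n,Ju_n-Jx_n\rangle\to0$, so $F(y,p)\le0$ for all $y\in C$ by (A4). For $y_t=ty+(1-t)p$ this gives $0=F(y_t,y_t)\le tF(y_t,y)$. Now (A3) yields $F(p,y)\ge0$. □

If $A$ is continuous and monotone, then $F(x,y)=\langle y-x,Ax\rangle$ satisfies (A1)–(A4), and $\mathrm{EP}(F)=\mathrm{VI}(C,A)$. We write $K_r^A$ for its resolvent, so Lemma 5 also applies to $K_r^A$.

**Lemma 6** (Kirszbraun for $\theta=1$; see Minty [13]). *Let $0<\theta\le1$. A $\theta$-Hölder mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

## 3. Main Results

A *schedule* for (1) consists of the indices selected at each step, weights $\alpha_n,\beta_n,\gamma_n\ge0$ with sum $1$, and numbers $r_n>0$. We denote by $N(T_i)$ the set of steps at which the index of $T_i$ is selected, and similarly for the other families. We put $\rho_n=\min\{1,r_n\}$.

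**Theorem 7.** *Let $C$ be a nonempty closed convex subset of a uniformly smooth and strictly convex Banach space $E$ with the Kadec–Klee property. Suppose that*

1. *$\{F_i\}$ is a finite or countable family of bifunctions satisfying (A1)–(A4);*
2. *$\{T_i\}$ and $\{S_i\}$ are finite or countable families of closed quasi-$\phi$-nonexpansive mappings from $C$ into $E$;*
3. *$\{A_i\}$ is a finite or countable family of continuous monotone mappings from $C$ into $E^*$;*
4. *$\Omega\ne\emptyset$.*

*Then, for every schedule, the sequence (1) converges strongly to a point $p$. Each of the following conclusions holds if the corresponding series diverges for every $c\in(0,1]$:*
$$
\begin{aligned}
p&\in F(T_i):&&\sum_{n\in N(T_i)}\mu(c\beta_n),&\qquad p&\in\mathrm{VI}(C,A_i):&&\sum_{n\in N(A_i)}\mu\big(c\beta_n\mu(c\rho_n)\big),\\
p&\in F(S_i):&&\sum_{n\in N(S_i)}\mu(c\gamma_n),&p&\in\mathrm{EP}(F_i):&&\sum_{n\in N(F_i)}\mu\big(c\gamma_n\mu(c\rho_n)\big).
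\end{aligned}\tag{3}
$$
*If $p\in\Omega$, and in particular if all these series diverge, then $p=\Pi_\Omega x_0$.*

*Proof.* Fix $q\in\Omega$ and put $D_n=\phi(q,x_n)-\phi(q,y_n)$. The proof has six steps.

*Step 1. The sequence is well defined and $\Omega\subset C_n$.*

The sets $C_n$ are closed and convex by (2). By Lemma 5,
$$\phi(q,T_{[n]}z_n)\le\phi(q,z_n)\le\phi(q,x_n)-\phi(z_n,x_n),$$
and similarly for $S_{[n]}u_n$. Lemma 4(1) therefore gives
$$D_n\ge\beta_n\big[\phi(y_n,T_{[n]}z_n)+\phi(z_n,x_n)\big]+\gamma_n\big[\phi(y_n,S_{[n]}u_n)+\phi(u_n,x_n)\big]\ge0.\tag{4}$$
Since $q\in\Omega$ is arbitrary, $\Omega\subset C_n$ follows by induction.

*Step 2. The sequences $\{x_n\}$ and $\{y_n\}$ converge to the same point.*

As in [9], we identify the limit first. Put $C_\infty=\bigcap_nC_n$, $p=\Pi_{C_\infty}x_0$ and $t_n=\phi(x_n,x_0)$. The sequence $\{t_n\}$ is nondecreasing and bounded by $\phi(p,x_0)$, so $\{x_n\}$ is bounded. Every weak cluster point lies in $C_\infty$, and it equals $p$ by weak lower semicontinuity and Lemma 1. Thus $x_n\rightharpoonup p$ and $t_n\to\phi(p,x_0)$. It follows that $\|x_n\|\to\|p\|$, and so $x_n\to p$. Since $\phi(p,y_n)\le\phi(p,x_n)\to0$, also $y_n\to p$.

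Lemma 1 gives
$$\phi(x_m,x_n)\le t_m-t_n,\qquad m\ge n.\tag{5}$$
By Lemma 5, $\{z_n\}$ and $\{u_n\}$ are bounded. Fix $R\ge1$ bounding the norms of $q$ and of all $x_n,y_n,z_n,u_n$.

*Step 3. We have*
$$\sum_n\mu\big(D_n/(4R^2)\big)<\infty.\tag{6}$$

Indeed, $D_n=\|Jx_n\|^2-\|Jy_n\|^2-2\langle q,Jx_n-Jy_n\rangle\le4R\|Jx_n-Jy_n\|$. Since $x_{n+1}\in C_{n+1}$, (5) and Lemma 4(2) give
$$t_{n+1}-t_n\ge\tfrac12\big(\phi(x_{n+1},x_n)+\phi(x_{n+1},y_n)\big)\ge\mu\big(\|Jx_n-Jy_n\|/R\big)\ge\mu\big(D_n/(4R^2)\big).$$
Summation proves (6).

*Step 4. The fixed point problems.*

Suppose that $p\notin F(T_i)$. If $\phi(y_n,T_iz_n)+\phi(z_n,x_n)$ tended to $0$ along an infinite subset of $N(T_i)$, Lemma 4(3) would give $z_n\to p$ and $T_iz_n\to p$ along that subset, contrary to closedness. Hence (4) yields $b>0$ with $D_n\ge b\beta_n$ for all large $n\in N(T_i)$. By (6), the series for $T_i$ in (3) converges for small $c$. The argument for $S_i$ is the same.

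*Step 5. The variational inequalities and equilibrium problems.*

Suppose that $p\notin\mathrm{VI}(C,A_i)$. By Lemma 5(2), there is $b\in(0,1]$ with $\|Jz_n-Jx_n\|\ge b\rho_n$ for all large $n\in N(A_i)$. For these $n$, (4) and Lemma 4(2) give $D_n\ge\beta_n\mu(b\rho_n/R)$. By (6), the series for $A_i$ converges for small $c$. The argument for $F_i$ is the same.

*Step 6. The limit is the generalized projection.*

The point $p$ minimizes $\phi(\cdot,x_0)$ on $C_\infty\supset\Omega$. Hence $p\in\Omega$ implies $p=\Pi_\Omega x_0$. □

In infinite-dimensional Hilbert spaces, Theorem 7 finds every admissible schedule.

**Theorem 8.** *Let $H$ be an infinite-dimensional real Hilbert space, and fix a schedule. The following are equivalent.*

(a) *For all $C\subset H$, all $x_0\in C$ and all families as in Theorem 7, the sequence (1) converges strongly to the metric projection $P_\Omega x_0$.*

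(b) *For every index $i$ of the respective family,*
$$\sum_{n\in N(T_i)}\beta_n^2=\sum_{n\in N(S_i)}\gamma_n^2=\sum_{n\in N(A_i)}\beta_n^2\rho_n^4=\sum_{n\in N(F_i)}\gamma_n^2\rho_n^4=\infty.$$

*Proof.* Since $\mu(t)=t^2/4$, Theorem 7 shows that (b) implies (a).

Suppose that (b) fails. We treat a convergent series belonging to some $T_i$ (*Case T*) or some $A_i$ (*Case A*). The other two cases follow by exchanging the two branches of (1) and using $F(x,y)=\langle y-x,Ax\rangle$.

Take $C=H$ and $x_0=0$. All mappings not specified below are the identity, and all unspecified operators and bifunctions are zero. Let $N$ be the set of steps in $N(T_i)$, respectively $N(A_i)$, with $\beta_n>0$.

If $N$ is finite, take $q\ne0$ and $T_i\equiv q$, respectively $A_ix=x-q$. The iterate moves finitely often, each time at most halfway to $q$, so (a) fails. Assume therefore that $N=\{n_0<n_1<\cdots\}$. Put $\sigma_n=1$ in Case T and $\sigma_n=r_n^2/(1+r_n^2)\le\rho_n^2$ in Case A. Choose $c\in(0,\frac12]$ with
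$$4c^2\sum_{n\in N}\beta_n^2\sigma_n^2\le1,$$
and choose orthonormal vectors $f,g,e_0,e_1,\dots$.

*Step 1. Construction of a trajectory.*

Call a step $n$ *active* if $n\in N$ in Case T, and if $\beta_n>0$ in Case A. *Round $k$* consists of the active steps with $n_{k-1}<n\le n_k$, where $n_{-1}=-1$. Put $\varepsilon_{n_k}=c\sigma_{n_k}$. For the other steps of round $k$, choose numbers $\varepsilon_n>0$ with sum less than $\beta_{n_k}\varepsilon_{n_k}$.

At inactive steps put $x_{n+1}=y_n=x_n$. Let $\xi_k$ be the point at the start of round $k$, and put $a_k=\xi_k+e_k$. For $n$ in that round define
$$b_n=x_n+\varepsilon_na_k,\qquad y_n=x_n+\beta_n\varepsilon_na_k,\qquad x_{n+1}=x_n+\tfrac12\beta_n\varepsilon_n\|a_k\|^2e_k.$$
Thus $\xi_{k+1}=\xi_k+h_ke_k$ with $h_k>0$. By induction, $\|\xi_k\|\le1$, $\|a_k\|^2\le2$ and $h_k\le2c\beta_{n_k}\sigma_{n_k}\le1$. Hence $x_n\to p=\sum_kh_ke_k$.

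We check that these $x_n$ are the projections which (1) produces from these $y_n$. Write $x_{n+1}=\xi_k+se_k$ with $0<s\le h_k$. The half-space added at step $n$ is $\{z:\langle z-\xi_k,a_k\rangle\ge s\}$. The point $x_{n+1}$ lies on its boundary and in the earlier half-spaces of round $k$. It also lies in those of each round $j<k$, because $\langle x_{n+1}-\xi_j,a_j\rangle=h_j$.

Now let $z\in C_{n+1}$. Then $\langle z-x_{n+1},a_k\rangle\ge0$. By induction $\xi_k$ is the projection of $0$ onto an earlier set $C_m$, so
$$\langle z-x_{n+1},\xi_k\rangle=\langle z-\xi_k,\xi_k\rangle\ge0.$$
Since $x_{n+1}=(1-s)\xi_k+sa_k$, we get $\langle z-x_{n+1},x_{n+1}\rangle\ge0$. Thus $x_{n+1}=P_{C_{n+1}}0$.

*Step 2. The operator and the solution.*

Put $q=Le_0-f$, where $L$ satisfies $2(Lh_0-2)>2+1/c$. In Case T, put $B=\{q\}$ and $z_n=x_n$.

In Case A, let $B$ be the segment $[p,q]$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{f,g\}$, let $U$ be the rotation of this plane through a right angle, and put $A_ix=U(Px+f)$. This operator is continuous and monotone, and $A_iq=0\ne A_ip$. For $n\in N$, the point $z_n=(I+r_nA_i)^{-1}x_n$ satisfies $z_n-x_n=Pz_n$ and $Pz_n+f=(I+r_nU)^{-1}f$. Hence
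$$\|z_n-x_n\|^2=\sigma_n,\qquad\|z_n-p\|^2=\|x_n-p\|^2+\sigma_n,\qquad\|z_n-q\|^2=\|x_n-q\|^2-\sigma_n.\tag{7}$$
At the other active steps, $z_n=x_n$.

We claim that in both cases, at every active step,
$$\|b_n-v\|<\|z_n-v\|,\qquad v\in B.\tag{8}$$
The difference of the squares is affine in $v$, so it suffices to check the endpoints of $B$. Since $\langle q-x_n,a_k\rangle\ge Lh_0-2$,
$$\|b_n-q\|^2\le\|x_n-q\|^2-2\varepsilon_n(Lh_0-2)+2\varepsilon_n^2<\|x_n-q\|^2-\varepsilon_n/c\le\|z_n-q\|^2.$$
In Case A we must also check $v=p$. We have $2\langle p-x_n,a_k\rangle\ge\beta_{n_k}\varepsilon_{n_k}\|a_k\|^2$. For $n\ne n_k$ the right side exceeds $\varepsilon_n\|a_k\|^2$, which gives (8). For $n=n_k$ we have $\|b_n-p\|^2\le\|x_n-p\|^2+2c^2\sigma_n^2$, and (7) gives (8).

*Step 3. A quasi-nonexpansive mapping with $Tz_n=b_n$.*

At active steps the points $x_n$ are distinct and differ from their limit $p$. Each $x_n$ is the component of $z_n$ orthogonal to $f$ and $g$. So each $z_n$ has a positive distance from the others.

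Choose closed balls $O_n$ centered at $z_n$, with radii tending to $0$ and less than one third of these distances. By (8), we can take them so small that $\|b_n-v\|<\|x-v\|$ for $x\in O_n$ and $v\in B$. In particular, they do not meet $B$. Let $\chi_n:H\to[0,1]$ be continuous and zero outside $O_n$, with $\chi_n(z_n)=1$. Put
$$Tx=P_Bx+\sum_n\chi_n(x)(b_n-P_Bx).$$
Then $T$ fixes $B$, and $\|Tx-v\|<\|x-v\|$ for $x\notin B$, $v\in B$. Hence $T$ is quasi-nonexpansive with $F(T)=B$.

*Step 4. The mapping $T$ is closed.*

It is continuous at the points of $B$ and at every point that is not a cluster point of $\{z_n\}$. Let $v\notin B$ be such a cluster point, and let $v_j\to v$ and $Tv_j\to w$. Since $v$ lies in no $O_n$, we have $Tv=P_Bv$. If infinitely many $v_j$ lie in no ball, then $w=P_Bv$.

Otherwise we may assume that $v_j\in O_{m_j}$, where $m_j\to\infty$ and $z_{m_j}\to v$. In Case T, $\varepsilon_{m_j}=c$. In Case A, $z_{m_j}-x_{m_j}\to v-p\ne0$, so eventually $m_j\in N$, and (7) gives $\varepsilon_{m_j}\to c\|v-p\|^2>0$.

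Let $k_j\to\infty$ be the round of $m_j$. The inner products of the norm-convergent sequences $Tv_j$ and $P_Bv_j$ with $e_{k_j}$ tend to $0$, whereas $\langle b_{m_j},e_{k_j}\rangle\ge\varepsilon_{m_j}$. Hence $\chi_{m_j}(v_j)\to0$, and again $w=P_Bv$.

Finally, take $T_i=T$ in Case T, and $T_j=T$ for all $j$ in Case A. Then $\Omega=\{q\}$, and (1) generates the trajectory of Step 1, whose limit is $p\ne q$. □

For more regular data the weights may decrease faster. The next proof uses the dyadic bisection familiar from Young's integral [14] and from the Rademacher–Menshov inequality. The logarithm at the critical exponent also occurs in the sewing lemma of Broux and Zambotti [15].

**Theorem 9.** *In the setting of Theorem 7, let $E$ be $2$-uniformly convex and let $E^*$ be $s$-uniformly convex. Suppose that there are steps $n_1<n_2<\cdots$ with the following properties.*

1. *They use the same $T,S,A,F$ and the same parameter $r$.*
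2. *$(\beta_{n_k},\gamma_{n_k})=\lambda_k(\beta,\gamma)$, where $\beta,\gamma\ge0$, $\beta+\gamma=1$, and $\{\lambda_k\}\subset(0,1]$ is nonincreasing.*
3. *The mapping $V=\beta JTK_r^A+\gamma JSQ_r^F-J$ is $\theta$-Hölder on bounded subsets of $C$, where $0<\theta\le1$.*
4. *We have*
$$\sum_k\lambda_k^{2(s-1)/(1+\theta)}=\infty\quad\text{if }\theta<1,\qquad\qquad\sum_k\frac{\lambda_k^{s-1}}{\log(k+1)}=\infty\quad\text{if }\theta=1.\tag{9}$$

*Then the limit $p$ of (1) belongs to $F(T)\cap\mathrm{VI}(C,A)$ if $\beta>0$, and to $F(S)\cap\mathrm{EP}(F)$ if $\gamma>0$. Consequently, $x_n\to\Pi_\Omega x_0$ if every constraint is covered either by this criterion or by (3).*

*Proof.* Put $X_k=x_{n_k}$, $a_k=VX_k$, $\tau_k=t_{n_k}$ and $\nu=(1+\theta)/2$. For $i<j$ put
$$\Gamma(i,j)=\langle X_j-X_i,a_i\rangle.$$
The letters $c,L$ denote positive constants, independent of the indices, which may change from line to line. Suppose that $Vp\ne0$.

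*Step 1. A lower bound.*

We have $Jy_{n_k}=JX_k+\lambda_ka_k$, $a_k\to Vp$ and $X_{k+1}\in C_{n_k+1}$. By (2) and Lemmas 4(2) and 3(2), for all large $k$,
$$\Gamma(k,k+1)\ge\frac{\phi(X_k,y_{n_k})}{2\lambda_k}\ge c\lambda_k^{s-1}.\tag{10}$$

*Step 2. An upper bound on dyadic blocks.*

By (5) and Lemma 3(3), $\|X_j-X_i\|\le L(\tau_j-\tau_i)^{1/2}$. Hence, for $i<j<k$,
$$\Gamma(i,j)+\Gamma(j,k)-\Gamma(i,k)=\langle X_k-X_j,a_j-a_i\rangle\le L(\tau_k-\tau_i)^\nu.\tag{11}$$
Put $\ell_b=\tau_{2^{b+1}}-\tau_{2^b}$. Then $\sum_b\ell_b<\infty$ and $\Gamma(2^b,2^{b+1})\le L\ell_b^{1/2}$.

Bisect the index interval $[2^b,2^{b+1}]$ repeatedly. At depth $l$ there are $2^l$ intervals, and their $\tau$-increments have sum $\ell_b$. By concavity, the $\nu$th powers of these increments have sum at most $2^{l(1-\nu)}\ell_b^\nu$. Applying (11) to each bisection and using (10), we obtain, for large $b$,
$$c\,2^b\lambda_{2^{b+1}}^{s-1}\le\sum_{k=2^b}^{2^{b+1}-1}\Gamma(k,k+1)\le L\ell_b^{1/2}+L\ell_b^\nu\sum_{l=0}^{b-1}2^{l(1-\nu)}.\tag{12}$$

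*Step 3. We have $Vp=0$.*

If $\theta=1$, then (12) gives
$$2^b\lambda_{2^{b+1}}^{s-1}/b\le L\ell_b^{1/2}/b+L\ell_b,$$
which is summable by the Cauchy–Schwarz inequality. If $\theta<1$, then (12) gives $\lambda_{2^{b+1}}^{s-1}\le L2^{-b}+L(2^{-b}\ell_b)^\nu$. Therefore
$$2^b\lambda_{2^{b+1}}^{(s-1)/\nu}\le L2^{b(1-1/\nu)}+L\ell_b,$$
which is again summable. In both cases Cauchy's condensation test contradicts (9). Thus $Vp=0$.

*Step 4. The point $p$ solves the individual problems.*

Apply the computation (4) at the point $p$, with the weights $0,\beta,\gamma$. Since $Vp=0$, the resulting point $y$ is $p$. Hence
$$0\ge\beta\big[\phi(p,TK_r^Ap)+\phi(K_r^Ap,p)\big]+\gamma\big[\phi(p,SQ_r^Fp)+\phi(Q_r^Fp,p)\big].$$
If $\beta>0$, then $K_r^Ap=p$ and $Tp=p$, so $p\in F(T)\cap\mathrm{VI}(C,A)$. The case $\gamma>0$ is the same. □

In Hilbert spaces $s=2$, and the condition (9) on a constraint cannot be weakened for any $\theta$. For $\theta=1$ we use the Hilbert transform, the classical source of logarithmic growth under triangular truncation (see [16]).

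**Theorem 10.** *Let $0<\theta\le1$, and let $\{\lambda_k\}\subset(0,1]$ be a nonincreasing sequence for which the series in (9), with $s=2$, converges. There are a separable Hilbert space $H$ and mappings $T_1,T_2,T_3:H\to H$, with exactly one common fixed point $q$, such that:*

1. *$T_1$ and $T_3$ are nonexpansive;*
2. *$T_2$ is quasi-nonexpansive and $\theta$-Hölder on bounded sets, and is an affine strict contraction if $\theta=1$;*
3. *if (1) is run with $C=H$, $x_0=0$, $A_{[n]}=0$ and $\gamma_n=0$, and uses $T_1,T_2,T_3$ cyclically with the weights $\beta_n=1,\lambda_k,1$ in the $k$th cycle, then its limit is not $q$.*

*Proof.* Let $H=L^2(0,1)\oplus\mathbb Re$, where $e$ is a unit vector, and put $\nu=(1+\theta)/2$. Set
$$\delta_k=\varepsilon\lambda_k^{1/\nu}\quad(\theta<1),\qquad\qquad\delta_k=\varepsilon\lambda_k/\log(k+1)\quad(\theta=1),$$
with $\varepsilon$ chosen so that $\sum_{k\ge1}\delta_k=\frac14$. Monotonicity gives $\delta_k\le1/(4k)$. It follows that $\lambda_k^2/\delta_k$ is bounded in both cases.

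Put $\tau_1=\frac14$, $\tau_{k+1}=\tau_k+\delta_k$ and $\xi_k=\mathbf 1_{(0,\tau_k)}$. Then $\xi_k\to p=\mathbf 1_{(0,1/2)}$.

*Step 1. Construction of $T_2$.*

We find $V:H\to H$, $\theta$-Hölder on bounded sets, with two properties.

* (P1) $I+V$ is quasi-nonexpansive with a unique fixed point $q\ne p$, and $q-p\perp L^2(0,\frac12)$.
* (P2) The vectors $a_k=V\xi_k$ are bounded, $\langle a_k,e\rangle=1$, and $\langle\xi_m-\xi_k,a_k\rangle\ge c_0\lambda_k$ for all $m>k$, with a constant $c_0>0$.

*Let $\theta=1$.* Define $W$ by $We=0$ and
$$(Wf)(t)=\frac1{2\pi}\,\mathrm{p.v.}\int_0^1\frac{f(t')}{t'-t}\,dt',\qquad f\in L^2(0,1).$$
The Hilbert transform is a skew-adjoint isometry of $L^2(\mathbb R)$, so $W$ is skew-adjoint and $\|W\|\le\frac12$. Put $q=\mathbf 1_{(0,1)}+e$ and $Vx=(I+W)(q-x)$. Then $x+Vx=q+W(q-x)$ defines a strict contraction, and (P1) holds.

With $\delta=\tau_m-\tau_k$, skew-adjointness gives
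$$\langle\xi_m-\xi_k,a_k\rangle=\delta+\frac1{2\pi}\int_{\tau_k}^{\tau_m}\log\frac{1-t}{\tau_m-t}\,dt\ge\delta+\frac{\delta}{2\pi}\log\frac1{2\delta}\ge\frac{\delta}{2\pi}\Big(1+\log\frac1\delta\Big).$$
The last expression increases on $(0,1]$. It is therefore at least $\delta_k\log(k+1)/(2\pi)=\varepsilon\lambda_k/(2\pi)$, which proves (P2).

*Let $\theta<1$.* Put $b(\xi_k)(t)=|t-\tau_k|^{\nu-1}$. These functions are bounded in $L^2(0,1)$. By scaling,
$$\|b(\xi_k)-b(\xi_m)\|^2\le|\tau_k-\tau_m|^\theta\int_{\mathbb R}\big(|t|^{\nu-1}-|t-1|^{\nu-1}\big)^2dt.$$
The integral is finite, and $|\tau_k-\tau_m|=\|\xi_k-\xi_m\|^2$. By Lemma 6, followed by projection onto a ball, $b$ extends to a bounded $\theta$-Hölder mapping $H\to L^2(0,1)$.

Choose $q=p+Le$ with $L>2$ so large that $2\langle q-x,e+b(x)\rangle>\|e+b(x)\|^2$ whenever $\|x\|\le2$. Let $\chi:H\to[0,1]$ be Lipschitz, equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. Put
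$$Vx=\chi(x)\big(e+b(x)\big)+\big(1-\chi(x)\big)(q-x).$$
Then $Vq=0$ and $\|x+Vx-q\|<\|x-q\|$ for $x\ne q$, which gives (P1). Also $\langle\xi_m-\xi_k,a_k\rangle=(\tau_m-\tau_k)^\nu/\nu\ge\varepsilon^\nu\lambda_k$, which gives (P2).

In both cases, put $T_2=I+\eta V$ and $d_k=\frac12\eta\lambda_k\|a_k\|^2$. Choose $\eta\in(0,1]$ so small that $d_k\le c_0\lambda_k$ and $d_k^2<\delta_k$ for all $k$. A step with $T_2$ and weight $\lambda_k$ at the point $\xi_k$ adds the half-space
$$G_k=\{z:\langle z-\xi_k,a_k\rangle\ge d_k\}.$$
By (P2), $G_k$ contains $\xi_m$ for all $m>k$.

*Step 2. Construction of $T_1$ and of the trajectory.*

Put $H_0=\{z:\langle z-\xi_1,\xi_1\rangle\ge0\}$ and $T_1=2P_{H_0}-I$. This mapping is nonexpansive and fixes $q$. The first step gives $C_1=H_0$ and $x_1=\xi_1$. Later steps with $T_1$ change nothing.

We shall make the $k$th step with $T_3$ add a half-space
$$H_k=\{z:\langle z-\xi_{k+1},w_k\rangle\ge0\},\qquad w_k=\xi_{k+1}-\xi_k-\kappa_k\xi_k,$$
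where $\kappa_k\ge1$ is chosen below. For every such choice, $e\perp w_k$, and $q$ and all $\xi_m$ with $m>k$ lie on the boundary of $H_k$. Also $0\in H_k$, because $\kappa_k\tau_k\ge\delta_k$.

Put $Z_k=H_0\cap\bigcap_{1\le j<k}(G_j\cap H_j)$, and assume inductively that $P_{Z_k}0=\xi_k$. The step with $T_2$ produces $v_k=P_{Z_k\cap G_k}0$. Since $\xi_k+d_ke\in Z_k\cap G_k$ and $\langle v_k-\xi_k,\xi_k\rangle\ge0$,
$$\|v_k\|^2\le\tau_k+d_k^2<\|\xi_{k+1}\|^2,\qquad\|v_k-\xi_k\|^2\le\|v_k\|^2-\tau_k<\delta_k.$$
Hence, for every choice of $\kappa_k$,
$$\langle v_k-\xi_{k+1},w_k\rangle=\langle v_k-\xi_k,\xi_{k+1}-\xi_k\rangle-\delta_k-\kappa_k\langle v_k-\xi_k,\xi_k\rangle<0.$$
Let $v_k'$ be the mirror image of $v_k$ in the boundary of $H_k$. Then
$$H_k=\{z:\|z-v_k'\|\le\|z-v_k\|\},\qquad\|v_k'\|\le\|v_k\|<\|\xi_{k+1}\|.\tag{13}$$
For $j<k$, the already constructed point $v_j'$ satisfies $\|v_j'\|<\|\xi_k\|$, and so $\langle v_j'-\xi_{k+1},\xi_k\rangle<0$. We can therefore fix $\kappa_k$ so large that
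$$v_j'\in H_k,\qquad 1\le j<k.\tag{14}$$

We have $\xi_{k+1}\in Z_{k+1}$ and $\xi_{k+1}=(1+\kappa_k)\xi_k+w_k$. For $z\in Z_{k+1}$,
$$\langle z-\xi_{k+1},\xi_{k+1}\rangle=(1+\kappa_k)\langle z-\xi_k,\xi_k\rangle+\langle z-\xi_{k+1},w_k\rangle\ge0.$$
Thus $P_{Z_{k+1}}0=\xi_{k+1}$, which completes the induction.

*Step 3. Construction of $T_3$.*

For $j<k$ we have $v_k\in H_j$. So (13) and (14) give
$$\|v_j'-v_k'\|\le\|v_j'-v_k\|\le\|v_j-v_k\|,\qquad\|q-v_k'\|\le\|q-v_k\|.$$
By Lemma 6, there is a nonexpansive $T_3:H\to H$ with $T_3q=q$ and $T_3v_k=v_k'$ for all $k$. With these mappings, (1) passes through $0,\xi_1,v_1,\xi_2,v_2,\dots$ and converges to $p\ne q$. □

## 4. Deduced Theorems

Since $\mu(t)>0$ for $t>0$, a series in (3) diverges whenever its parameters stay away from zero along a subsequence. This gives the following corollary, which contains Theorem PK.

**Corollary 11.** *Under the assumptions of Theorem 7, suppose that for every $i$ the sequences $\beta_n$, $\gamma_n$, $\beta_n\rho_n$ and $\gamma_n\rho_n$ are bounded away from zero on infinite subsets of $N(T_i)$, $N(S_i)$, $N(A_i)$ and $N(F_i)$, respectively. Then $x_n\to\Pi_\Omega x_0$.*

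Lemma 3(2) gives explicit conditions in spaces with a modulus of power type.

**Corollary 12.** *Under the assumptions of Theorem 7, let $E^*$ be $s$-uniformly convex. If, for every $i$,*
$$\sum_{n\in N(T_i)}\beta_n^s=\sum_{n\in N(S_i)}\gamma_n^s=\sum_{n\in N(A_i)}\beta_n^s\rho_n^{s^2}=\sum_{n\in N(F_i)}\gamma_n^s\rho_n^{s^2}=\infty,$$
*then $x_n\to\Pi_\Omega x_0$.*

## 5. Some Applications

*5.1. Application to Lebesgue Spaces.* For $1<m<\infty$, the dual of $L^m$ is $s$-uniformly convex with $s=\max\{2,m/(m-1)\}$. Corollary 12 and Theorem 8 give the next result.

**Corollary 13.** *In Theorem 7, let $E=L^m$, and let the families be finite and used cyclically. Put $\beta_n=\gamma_n=\frac13(n+1)^{-a}$ and $r_n=(n+1)^{-b}$, where $a,b\ge0$. If $sa+s^2b\le1$, then $x_n\to\Pi_\Omega x_0$. In an infinite-dimensional Hilbert space, this conclusion holds for all admissible data if and only if $2a+4b\le1$.*

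*5.2. Application to Nonexpansive Mappings in Hilbert Spaces.*

**Corollary 14.** *In Theorem 7, let $E$ be a Hilbert space, let the $T_i,S_i$ be nonexpansive, and let the families be finite and used cyclically. Let $r_n=r$ and $(\beta_n,\gamma_n)=\lambda_n(\beta,\gamma)$, where $\beta,\gamma>0$, $\beta+\gamma=1$, and $\{\lambda_n\}\subset(0,1]$ is nonincreasing. If $\sum_n\lambda_n/\log(n+2)=\infty$, then $x_n\to P_\Omega x_0$.*

*Proof.* Apply Theorem 9 to each residue class modulo a common period of the four cycles. The resolvents are nonexpansive, so $V$ is Lipschitz. By monotonicity of $\{\lambda_n\}$, the series (9), with $s=2$ and $\theta=1$, diverges on each class. □

Thus $\lambda_n=1/(n+1)$ is admissible. On the other hand, Theorem 10 with $\theta=1$ applies to $\lambda_k=1/((k+1)\log(k+1))$. For the data of that theorem, the $k$th cycle of the plain Mann iteration $x_{n+1}=y_n$ multiplies the distance to $q$ by at most $1-\eta\lambda_k/2$. Since $\sum\lambda_k=\infty$, the Mann iteration converges in norm to the solution, while (1) converges to a different point.

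*Remark 15.* The results above improve Theorem PK in the following respects.

(a) In the same spaces and for the same algorithm, the weights $\beta_n,\gamma_n$ and the parameters $r_n$ may all tend to zero. Such schedules are not covered by [5–10].

(b) In infinite-dimensional Hilbert spaces, the admissible schedules are characterized completely.

(c) For Hölder continuous and nonexpansive data in Hilbert spaces, (9) is the optimal condition that can be imposed on the nonincreasing weights of an individual constraint in a system.

We do not claim optimality outside Hilbert spaces. Theorem 10 uses three mappings, and it does not decide whether the logarithm is needed for a single nonexpansive mapping.

## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] W. R. Mann, "Mean value methods in iteration," *Proceedings of the American Mathematical Society*, vol. 4, pp. 506–510, 1953.

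[3] S. Reich, "Weak convergence theorems for nonexpansive mappings in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 67, pp. 274–276, 1979.

[4] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel Journal of Mathematics*, vol. 29, pp. 329–345, 1978.

[5] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[6] W. Takahashi and K. Zembayashi, "Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces," *Nonlinear Analysis*, vol. 70, pp. 45–57, 2009.

[7] H. Zegeye and N. Shahzad, "A hybrid scheme for finite families of equilibrium, variational inequality and fixed point problems," *Nonlinear Analysis*, vol. 74, pp. 263–272, 2011.

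[8] P. Phuangphoo and P. Kumam, "A new hybrid projection algorithm for system of equilibrium problems and variational inequality problems and two finite families of quasi-ϕ-nonexpansive mappings," *Abstract and Applied Analysis*, 2013.

[9] Y. Kimura and W. Takahashi, "On a hybrid method for a family of relatively nonexpansive mappings in a Banach space," *Journal of Mathematical Analysis and Applications*, vol. 357, pp. 356–363, 2009.

[10] M. O. Uba, "Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints," arXiv:2608.04427, 2026.

[11] Y. I. Alber, "Metric and generalized projection operators in Banach spaces: properties and applications," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15–50, Dekker, New York, 1996.

[12] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.

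[13] G. J. Minty, "On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions," *Bulletin of the American Mathematical Society*, vol. 76, pp. 334–339, 1970.

[14] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Mathematica*, vol. 67, pp. 251–282, 1936.

[15] L. Broux and L. Zambotti, "The sewing lemma for $0<\gamma\le1$," *Journal of Functional Analysis*, vol. 283, 2022.

[16] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Mathematica*, vol. 34, pp. 43–68, 1970.
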